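# Geometric data fitting by completing the square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a closed manifold embedded in $\mathbb R^n$ and a smooth probability density supported in a region on which the embedding is regular, so that the nearest-point projection is a smooth disk bundle. Martínez-Morales showed that such an embedding never locally minimizes the expected squared distance. He also showed that, after a multiple of the harmonic energy is added, a critical closed curve satisfying two positivity conditions is a $C^2$-local minimum. We derive both results, with their second variation formulas, from one estimate obtained by completing a square. One of the two positivity conditions turns out to be unnecessary. We also show by example that a critical embedding of the expected squared distance can be a $C^2$-local maximum.

## 1. Introduction

We study the least squares fit of a manifold to a probability distribution. Let $(M,g)$ be a compact Riemannian manifold without boundary, of dimension $1\le m<n$, and let $p$ be a smooth probability density supported in a compact, smoothly bounded region $\Omega\subset\mathbb R^n$. For a smooth map $F:M\to\mathbb R^n$ and a constant $k>0$, put

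$$
E_d[F]=\frac12\int_\Omega \operatorname{dist}(x,F(M))^2p(x)\,dx,\qquad
E_h[F]=\frac12\int_M|dF|_g^2\,d\mathrm{vol}_g,\qquad E=E_d+kE_h. \tag{1.1}
$$

The question is which critical embeddings of $E_d$ and of $E$ are local minima.

The critical curves of $E_d$ are the principal curves of Hastie and Stuetzle [4]. Duchamp and Stuetzle [2] proved that in the plane they are saddle points, a fact that has motivated other objectives and penalties [3, 6, 8]. Martínez-Morales [7] treated manifolds of any dimension, in the following class. Here the *projection index* $\lambda_F(x)$ is a point of $M$ whose image is nearest to $x$.

*Definition 1.1* ([7]). A smooth embedding $F$ is *$\Omega$-regular* if

1. its image lies in the interior of $\Omega$;
2. every $x\in\Omega$ has exactly one nearest point on $F(M)$;
3. $\lambda_F:\Omega\to M$ is a smooth disk bundle, restricting to a smooth sphere bundle on $\partial\Omega$;
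4. the fibers of $\lambda_F$ are transverse to $\partial\Omega$.

The main result of [7] has a negative half and a positive half. Every regular critical embedding of $E_d$ is a saddle point [7, Theorem 3.5]. On the other hand, a regular critical closed curve of $E$ is a $C^2$-local minimum if a density $P_F$ is positive and a quadratic form $q_F$ is positive definite [7, Theorem 4.9]. We prove both halves, as Theorems 3.1 and 4.1, the second without the hypothesis on $P_F$.

In [7] the second variation is found by differentiating the projection index along a variation. Minimality is then obtained by bounding the second variation along a path of constant speed curves. This uses continuity lemmas on jet bundles and a splitting of the second variation by the Gauss equation [7, Proposition 4.17 and Lemmas 4.18–4.21]. Here we trap the squared distance between two quadratic polynomials and minimize them. The resulting expansion holds for perturbations that are small in $C^2$, and its error is small compared with their squared $H^1$ norm. Hence the computation that gives the second variation also decides minimality, and all coefficients are evaluated at $F$ alone.

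Several ingredients are known. Two-sided estimates of a minimum value are standard in perturbation analysis [1], as is the use of two norms in sufficient conditions [5]. Quadratic approximations of the squared distance underlie the fitting algorithm of [9]. Kirov and Slepčev [6, Sections 2.4, 2.5, 3.1.2] give the pointwise second derivative of the squared distance for curves, and use it to study the linear stability of straight segments under a length penalty. Instability through rapid oscillation appears in [6, 7], and pairing sines with cosines is a classical device for the Legendre–Hadamard condition. From [7] we keep the use of normal graphs and the comparison of energy with length. No result of these works is assumed.

Section 2 proves the expansion. Sections 3 and 4 apply it to $E_d$ and to $E$. Section 5, on which those proofs do not depend, shows that "saddle point" must in general mean that the second variation has a negative direction, since it may have no positive one. Section 6 concludes.

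*Notation 1.2.* A *field* is a smooth map $V:M\to\mathbb R^n$, and $\|V\|_1^2=\int_M(|V|^2+|dV|_g^2)\,d\mathrm{vol}_g$. In expansions in $V$, the symbols $O$ and $o$ refer to the limit $\|V\|_{C^2}\to0$ and are uniform over $\Omega$ and $M$.

## 2. The geometry of the squared distance

In this section we fix an $\Omega$-regular embedding $F$, recall the quantities attached to it in [7], and expand the functionals about it.

**2.1. Normal coordinates.** Identify $T_yM$ with its image under $dF$. Let $h$ be the induced metric, $\pi$ the orthogonal projection onto $T_yM$, $N_y$ the normal space, $\nabla^\perp$ the normal connection, and $S_v$ the shape operator of $v\in N_y$. The $h$-dual of a covector $\alpha$ is $\alpha^\#$.

Write each $x\in\Omega$ as $x=F(y)+v$, with $y=\lambda_F(x)$ and $v\in N_y$. The tangential part of the differential of this identity is

$$
\pi=(I-S_v)\,d\lambda_F. \tag{2.1}
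$$

Thus $I-S_v$ is invertible. It is the Hessian of $\frac12|x-F|^2$ at the minimum point $y$, so it is positive definite. By (2.1) and the coarea formula,

$$
p(x)\,dx=d\mu_y(v)\,d\mathrm{vol}_h(y),\qquad d\mu_y(v)=p(F(y)+v)\det(I-S_v)\,dv, \tag{2.2}
$$

where $v$ ranges over the disk $\lambda_F^{-1}(y)-F(y)$.

If a smooth map $G$ is $C^2$-close to $F$, then $\phi=\lambda_F\circ G$ is $C^2$-close to the identity. Hence $\phi$ is a diffeomorphism, and $\phi^{-1}$ is also $C^2$-close to the identity. Set $V=G\circ\phi^{-1}-F$. Since $\lambda_F\circ(F+V)$ is the identity,

$$
G=(F+V)\circ\phi,\qquad V\text{ is normal},\qquad \|V\|_{C^2}\to0\ \text{ as }\ \|G-F\|_{C^2}\to0. \tag{2.3}
$$

**2.2. Transverse integrals.** For a field $V$ and $v\in N_y$, let $b_v(V)=\pi V(y)-\langle dV_y,v\rangle^\#$. Define

$$
P_F=\int d\mu_y,\qquad \tau_F=-\int v\,d\mu_y,\qquad
H_F(V,W)=\int\big\langle b_v(V),(I-S_v)^{-1}b_v(W)\big\rangle\,d\mu_y. \tag{2.4}
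$$

By (2.2), $P_F\,d\mathrm{vol}_h$ is a probability measure. For a linear map $Z:T_yM\to\mathbb R^n$, put

$$
D_v(Z)=\big\langle\langle Z,v\rangle^\#,(I-S_v)^{-1}\langle Z,v\rangle^\#\big\rangle,\qquad
q_F(Z)=k|Z|_g^2-\frac{\sqrt h}{\sqrt g}\int D_v(Z)\,d\mu_y, \tag{2.5}
$$

where $\sqrt h/\sqrt g=d\mathrm{vol}_h/d\mathrm{vol}_g$. These integrals are continuous in $y$, because $\lambda_F$ is a smooth bundle with compact fibers. If $V$ is normal, then

$$
H_F(V,V)=\int D_v(\nabla^\perp V)\,d\mu_y. \tag{2.6}
$$

**2.3. Completing the square.** Both theorems rest on the next lemma.

LEMMA 2.1. (a) *For a field $V$ and a point $x=F(y)+v\in\Omega$, with $y=\lambda_F(x)$,*

$$
\operatorname{dist}\big(x,(F+V)(M)\big)^2=|v-V(y)|^2-\big\langle b_v(V),(I-S_v)^{-1}b_v(V)\big\rangle+o\big(|V(y)|^2+|dV_y|^2\big). \tag{2.7}
$$

(b) *Let $\Phi_s$ be a smooth variation of $F$ with finitely many parameters $s$. For small $s$, the map $\Phi_s$ is an $\Omega$-regular embedding and $E_d[\Phi_s]$ is smooth in $s$.*

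*Proof.* (a) Put $A=I-S_v$ and $f_V=\frac12|x-F-V|^2$, and use geodesic coordinates $\xi\in T_yM$ of $h$ about $y$. Fix $0<\eta<\frac12$. By compactness of $\Omega$ there is a small $r>0$, independent of $x$, such that the coordinate Hessian of $f_0$ lies between $(1\pm\eta/2)A$ on the ball $|\xi|<r$. By compactness and uniqueness of nearest points, $f_0-f_0(y)$ has a positive lower bound outside this ball, also independent of $x$.

Now $f_V\to f_0$ in $C^2$, uniformly in $x$. So for small $\|V\|_{C^2}$, every minimum point of $f_V$ lies in the ball, and the Hessian of $f_V$ lies between $(1\pm\eta)A$ there. On the ball, Taylor's theorem gives

$$
\langle\beta,\xi\rangle+\frac{1-\eta}2\langle\xi,A\xi\rangle\le f_V(\xi)-f_V(y)\le\langle\beta,\xi\rangle+\frac{1+\eta}2\langle\xi,A\xi\rangle,
$$

where $\beta=\operatorname{grad}f_V(y)=b_v(V)+\langle dV_y,V(y)\rangle^\#$. The two quadratics are least at $\xi=-(1\pm\eta)^{-1}A^{-1}\beta$, and these points lie in the ball when $V$ is small. Taking minima,

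$$
\frac{\langle\beta,A^{-1}\beta\rangle}{1+\eta}\le |v-V(y)|^2-2\min_M f_V\le\frac{\langle\beta,A^{-1}\beta\rangle}{1-\eta}.
$$

With $J=|V(y)|+|dV_y|$, we have $b_v(V)=O(J)$ and $\beta-b_v(V)=o(J)$. Since $\eta$ is arbitrary, (2.7) follows.

(b) For small $s$, $\Phi_s$ embeds $M$ in the interior of $\Omega$. Take $V=\Phi_s-F$ above. By the Hessian bound, the minimum point $\lambda_{\Phi_s}(x)$ of $f_V$ is unique and nondegenerate. The implicit function theorem makes it smooth in $(x,s)$, so $E_d[\Phi_s]$ is smooth. For small $s$, the proper map $(x,s)\mapsto(\lambda_{\Phi_s}(x),s)$ and its restriction to $x\in\partial\Omega$ are submersions, since they are so at $s=0$. This gives condition 4. Condition 3 follows from Ehresmann's theorem: a proper submersion that is also a submersion on the boundary is a locally trivial fibration. ∎

**2.4. First and second variations.** Define

$$
\begin{aligned}
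\delta E_d(V)&=\int_M\langle\tau_F,V\rangle\,d\mathrm{vol}_h, &
\delta^2E_d(V,W)&=\int_M\big(P_F\langle V,W\rangle-H_F(V,W)\big)\,d\mathrm{vol}_h,\\
\delta E(V)&=\delta E_d(V)+k\int_M\langle dF,dV\rangle_g\,d\mathrm{vol}_g,\quad &
\delta^2E(V,W)&=\delta^2E_d(V,W)+k\int_M\langle dV,dW\rangle_g\,d\mathrm{vol}_g.
\end{aligned} \tag{2.8}
$$

The two bilinear forms are those of [7, (3.54) and (4.63)].

PROPOSITION 2.2. *Let $\mathcal F$ be $E_d$ or $E$. Then*

$$
\mathcal F[F+V]=\mathcal F[F]+\delta\mathcal F(V)+\tfrac12\delta^2\mathcal F(V,V)+o\big(\|V\|_1^2\big). \tag{2.9}
$$

*The embedding $F$ is critical for $\mathcal F$ if and only if $\delta\mathcal F=0$. In that case every smooth variation $\Phi_{st}$ of $F$, with variational fields $V$ and $W$, satisfies*

$$
\frac{\partial^2}{\partial s\,\partial t}\mathcal F[\Phi_{st}]\Big|_{s=t=0}=\delta^2\mathcal F(V,W). \tag{2.10}
$$

*Proof.* For $E_d$, integrate (2.7) using (2.2). For $E$, add the exact expansion of the quadratic functional $kE_h$. This gives (2.9) and the criterion for criticality. Next, $\Phi_{st}-F=sV+tW+O(s^2+t^2)$ in $C^2$, so at a critical embedding

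$$
\mathcal F[\Phi_{st}]=\mathcal F[F]+\tfrac12\delta^2\mathcal F(sV+tW,sV+tW)+o(s^2+t^2).
$$

The left side is smooth by Lemma 2.1(b). Comparing coefficients of $st$ gives (2.10). ∎

## 3. Extremal properties of the distance functional

We now show that $E_d$ can always be decreased. A single identity supplies a descent direction in every dimension and codimension.

THEOREM 3.1. *Let $F$ be an $\Omega$-regular critical embedding of $E_d$.*

(i) *The second variation of $E_d$ at $F$ is the form $\delta^2E_d$ in (2.8).*

(ii) *$F$ is a saddle point, in the sense that $\delta^2E_d(V,V)<0$ for some field $V$. For all small $t\ne0$, the embedding $F+tV$ is $\Omega$-regular and $E_d[F+tV]<E_d[F]$.*

(iii) *Every normal field with $\nabla^\perp V=0$ satisfies $\delta^2E_d(V,V)=\int_MP_F|V|^2\,d\mathrm{vol}_h$. Hence the second variation takes both signs if there is such a field of unit length, as there is when $n=m+1$.*

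*In particular, $E_d$ has no local minimum among $\Omega$-regular embeddings, even in the $C^\infty$ topology.*

*Remark 3.2.* The parallel fields in (iii) are the positive directions exhibited in [7]. Section 5 shows that without some additional hypothesis there may be no positive direction.

*Proof of Theorem 3.1.* Part (i) is (2.10). For (ii), let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, let $\omega\in\mathbb R$, and set

$$
V_{ij}=\cos(\omega F^j)\,e_i,\qquad W_{ij}=\sin(\omega F^j)\,e_i,\qquad 1\le i,j\le n.
$$

Since $\operatorname{grad}_hF^j=\pi e_j$,

$$
\begin{aligned}
b_v(V_{ij})&=\cos(\omega F^j)\,\pi e_i+\omega v^i\sin(\omega F^j)\,\pi e_j,\\
b_v(W_{ij})&=\sin(\omega F^j)\,\pi e_i-\omega v^i\cos(\omega F^j)\,\pi e_j.
\end{aligned}
$$

The cross terms cancel in $H_F(V_{ij},V_{ij})+H_F(W_{ij},W_{ij})$. Also $\sum_i\langle\pi e_i,(I-S_v)^{-1}\pi e_i\rangle=\operatorname{tr}\big((I-S_v)^{-1}\big)$. Therefore

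$$
\sum_{i,j}\big(\delta^2E_d(V_{ij},V_{ij})+\delta^2E_d(W_{ij},W_{ij})\big)
=n^2-\int_\Omega\big(n+\omega^2|v|^2\big)\operatorname{tr}\big((I-S_v)^{-1}\big)\,p(x)\,dx. \tag{3.1}
$$

The trace is positive, and $v\neq0$ off the null set $F(M)$. So (3.1) is negative for large $\omega$, and one of these fields has negative second variation. The rest of (ii) follows from (2.9) and Lemma 2.1(b).

Part (iii) follows from (2.6), since a closed embedded hypersurface has a unit normal field, and that field is parallel. Finally, a local minimum would be critical by Lemma 2.1(b), contradicting (ii). ∎

## 4. Extremal properties of the regularized functional

For curves, the harmonic energy can outweigh the negative term $H_F$. The form $q_F$ measures the difference.

THEOREM 4.1. *Let $F$ be an $\Omega$-regular critical embedding of $E$.*

(i) *The second variation of $E$ at $F$ is the form $\delta^2E$ in (2.8).*

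(ii) *Suppose that $M=S^1$ and that $q_F$ is positive definite at every point. Then there is $\epsilon>0$ such that $E[G]\ge E[F]$ for every smooth $G$ with $\|G-F\|_{C^2}<\epsilon$. Equality holds only if $G$ is $F$ composed with a rotation of $(S^1,g)$.*

*Remark 4.2.* Let $u$ be arc length on $(S^1,g)$, let primes denote $d/du$, and abbreviate $q_F(X\,du)$ to $q_F(X)$. For a curve, the determinant in (2.2) cancels the inverse in (2.5), so

$$
q_F(X)=k|X|^2-\frac1{|F'|}\int\langle X,v\rangle^2p(F+v)\,dv.
$$

The hypothesis in (ii) thus says that $k|F'|$ exceeds the transverse second moment of $p$ in every unit direction.

*Proof of Theorem 4.1.* Part (i) is (2.10). We prove (ii). Since $\tau_F$ is normal, every smooth function $f$ satisfies

$$
0=\delta E(fF')=-k\int f\,\langle F',F''\rangle\,du.
$$

Hence $|F'|$ is a constant $c$, and $d\mathrm{vol}_h=c\,du$. Write $G=(F+V)\circ\phi$ as in (2.3), and write $V'=aT+Z$, where $T=F'/c$ and $Z$ is normal.

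Expand $\frac12|G'|^2$ in powers of $|G'|-c$. Since $G$ and $F+V$ have the same length,

$$
E_h[G]-E_h[F]=\int c\,\big(|F'+V'|-c\big)\,du+R,\qquad R=\frac12\int\big(|G'|-c\big)^2du.
$$

The first integrand equals

$$
c\Big(\sqrt{(c+a)^2+|Z|^2}-c\Big)=\langle F',V'\rangle+\big(\tfrac12+o(1)\big)|Z|^2.
$$

Multiply by $k$ and add the expansion (2.9) of $E_d[G]=E_d[F+V]$. The linear terms sum to $\delta E(V)=0$. By (2.5) and (2.6), what remains is

$$
E[G]-E[F]=\frac12\int\big(cP_F|V|^2+q_F(Z)\big)\,du+kR+o\big(\|V\|_1^2\big). \tag{4.1}
$$

We check that the integral controls $\|V\|_1^2$. By compactness, $q_F(Z)$ is at least a fixed positive multiple of $|Z|^2$. As $V$ is normal, $a=-\langle T',V\rangle=O(|V|)$, and the Lipschitz function $|V|$ has derivative at most $|Z|$ in absolute value. As $cP_F\,du$ is a probability measure,

$$
\max|V|\le\min|V|+\int|Z|\,du\le\Big(\int cP_F|V|^2du\Big)^{1/2}+\int|Z|\,du.
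$$

So the integral in (4.1) is at least $4\gamma\|V\|_1^2$, with $\gamma>0$ independent of $V$. For small $\epsilon$ it absorbs the error term, and

$$
E[G]-E[F]\ge\gamma\|V\|_1^2+kR\ge0.
$$

If $E[G]=E[F]$, then $V=0$ and $R=0$. Thus $G=F\circ\phi$ with $\phi'=1$. ∎

## 5. A critical embedding that is a local maximum

This section shows that Theorem 3.1 cannot be strengthened to say that the second variation always takes both signs. The idea is to put mass near focal points, where $(I-S_v)^{-1}$ is large.

PROPOSITION 5.1. *There are a region $\Omega\subset\mathbb R^{34}$, an $\Omega$-regular embedding $F$ of the orientable manifold $\mathbb{RP}^3$, and a smooth probability density supported in $\Omega$, with $P_F>0$, such that $F$ is a critical point and a $C^2$-local maximum of $E_d$. In particular, $\delta^2E_d(V,V)\le0$ for every field $V$.*

*Proof.* Let $\mathcal L$ be the 35-dimensional space of quartic forms in $z_0,\dots,z_3$, viewed as functions on $M=S^3/\{\pm1\}$. Choose a basis $1,F^1,\dots,F^{34}$ with $F^1=z_0^4$. The map $F=(F^1,\dots,F^{34})$ is an embedding, because $\mathcal L$ contains the components $z_iz_j$ of the Veronese embedding. Since $z_0^8\notin\mathcal L$, we may assume, after doubling $F^1$ if necessary, that $|F|^2\notin\mathcal L$.

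Given $y\in M$, rotate the coordinates so that $y=[1,0,0,0]$. Use the chart $t_i=z_i/z_0$, and identify $t$-space with $T_yM$. With $w=(1+t_1^2+t_2^2+t_3^2)^2$, the formula

$$
\langle v,F-F(y)\rangle=L_v(t)/w(t)
$$

defines an isomorphism $v\mapsto L_v$ from $N_y$ onto the polynomials whose terms have degree 2, 3 or 4. The quadratic part of $L_v$ is $\frac12h(S_vt,t)$, so every selfadjoint operator on $T_yM$ is some $S_v$. Put

$$
\psi_v=\tfrac12|F-F(y)|^2-\langle v,F-F(y)\rangle.
$$

Then $F(y)$ is a nearest point to $F(y)+v$ exactly when $\psi_v\ge0$ on $M$.

*Step 1. There is no nonzero parallel normal field.* Let $V$ be normal with $\nabla^\perp V=0$. By the Ricci equation, $S_V$ commutes with every $S_v$, so $S_V=cI$ for a function $c$. Then $dV=-c\,dF$, whence $dc\wedge dF=0$ and $c$ is constant. Thus $V=x_0-cF$ for a fixed vector $x_0$. Normality says that $\langle x_0,F\rangle-\frac c2|F|^2$ is constant, which forces $c=0$ and then $x_0=0$.

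The normal connection Laplacian therefore has trivial kernel. Its spectrum is discrete, so there is $K>0$ such that all normal fields satisfy

$$
\int_M|V|^2\,d\mathrm{vol}_h\le K\int_M|\nabla^\perp V|_h^2\,d\mathrm{vol}_h. \tag{5.1}
$$

*Step 2. There are enough focal points.* Fix $y$. Call $(v,e)\in N_y\times T_yM$ a *focal pair* if $\psi_v\ge0$ and $S_ve=e$. We claim that a linear map $Z:T_yM\to N_y$ vanishes if $\langle v,Ze\rangle=0$ for all focal pairs.

Take for $L_v$ the cubic Taylor polynomial of $\frac12w|F-F(y)|^2$. Then $\psi_v=O(|t|^4)$ near $y$. Subtracting a multiple of $(t_1^2+t_2^2+t_3^2)^2$ from $L_v$ adds the same multiple of $(z_1^2+z_2^2+z_3^2)^2$ to $\psi_v$. A large multiple gives a vector $v_*$ with $\psi_{v_*}\ge0$ and $S_{v_*}=I$.

If $U$ is a polynomial of degree at most 2 with $U(0)=dU_0(e)=0$, then $L_v=L_{v_*}-U^2$ defines a focal pair $(v,e)$. Hence the linear functional $Z_e:L_v\mapsto\langle v,Ze\rangle$ annihilates $L_{v_*}$ and, by polarization, the product of any two such polynomials $U$. Let $a_1,a_2,a_3$ be a basis of linear forms, with dual basis $e_1,e_2,e_3$. We treat the three degrees in turn, using that $Z_e$ is linear in $e$.

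- A quartic monomial is a product of two quadratic ones, so every $Z_e$ annihilates the quartics.
- Splitting off a factor $a_j$ with $j\ne i$ gives $Z_{e_i}(a_1a_2a_3)=0$. So every $Z_e$ annihilates $a_1a_2a_3$. As the basis varies, these products span the cubics.
- Let the basis be $h$-orthonormal. We have $Z_{e_i}(a_j^2)=0$ for $j\ne i$. The quadratic part of $L_{v_*}$ is $\frac12\sum_j a_j^2$, so this holds for $j=i$ as well. Thus every $Z_e$ annihilates the square of any linear form, and these squares span the quadratics.

This proves the claim.

*Step 3. Construction of $p$ and $\Omega$.* Let $\mathcal U$ be the set of points $(y,v)$ of the normal bundle such that $\psi_v>0$ away from $y$ and $I-S_v$ is positive definite. It is open, because a unique nondegenerate minimum persists under perturbation. Its fibers $\mathcal U_y$ are convex and contain $0$, and $(y,v)\mapsto F(y)+v$ maps it diffeomorphically onto an open subset of $\mathbb R^{34}$.

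Fix $y$. By Step 2 there are focal pairs $(v_j,e_j)$, $1\le j\le l$, with $|e_j|=1$, such that $\sum_j\langle v_j,Ze_j\rangle^2$ is positive definite in $Z:T_yM\to N_y$. For $0<\theta<1$ we have $\theta v_j\in\mathcal U_y$, since $\psi_{\theta v_j}=\theta\psi_{v_j}+(1-\theta)\psi_0$. As $e_j$ is an eigenvector of $I-S_{\theta v_j}$ with eigenvalue $1-\theta$,

$$
D_{\theta v_j}(Z)\ge\frac{\theta^2}{1-\theta}\langle v_j,Ze_j\rangle^2.
$$

Choose $\kappa>0$ with $-\kappa v_j\in\mathcal U_y$ for all $j$. Put mass $\kappa/(l(1+\kappa))$ at each $\theta v_j$ and mass $1/(l(1+\kappa))$ at each $-\kappa\theta v_j$. This probability measure has mean zero. For $\theta$ near $1$, the mean of $D_v(Z)$ exceeds $(K+1)|Z|_h^2$ for all $Z\ne0$.

These properties, and compact support in $\mathcal U_y$, survive convolution with a narrow even mollifier. They also survive transfer to nearby fibers by a local orthonormal frame. A partition of unity on $M$ now gives a smooth function $\rho\ge0$, compactly supported in $\mathcal U$, such that on every fiber

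$$
\int\rho\,dv=1,\qquad\int v\rho\,dv=0,\qquad\int D_v(Z)\rho\,dv\ge(K+1)|Z|_h^2. \tag{5.2}
$$

Set $p(F(y)+v)=\rho(y,v)/\big(\mathrm{vol}_h(M)\det(I-S_v)\big)$ on the image of $\mathcal U$, and $p=0$ elsewhere.

For each unit normal vector $\nu$, consider the radii $\sigma>0$ such that $\sigma\nu\in\mathcal U$ and the ray $\{r\nu:r\ge\sigma\}$ misses $\operatorname{supp}\rho$. They form a nonempty interval, and each of them also works for nearby unit normals. A partition of unity gives a smooth choice $\sigma(y,\nu)$. Then

$$
\Omega=\{F(y)+r\nu:\ y\in M,\ \nu\in N_y,\ |\nu|=1,\ 0\le r\le\sigma(y,\nu)\}
$$

is a smooth disk bundle in the image of $\mathcal U$, with boundary transverse to the normal rays. So $F$ is $\Omega$-regular, and $\operatorname{supp}p\subset\Omega$.

*Step 4. Local maximality.* By (5.2), $P_F=1/\mathrm{vol}_h(M)$ and $\tau_F=0$, so $F$ is critical. For normal $V$, (2.6), (5.1) and (5.2) give

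$$
\mathrm{vol}_h(M)\,\delta^2E_d(V,V)\le-\int_M|\nabla^\perp V|_h^2\,d\mathrm{vol}_h\le-\gamma\|V\|_1^2
$$

for some fixed $\gamma>0$. The last inequality uses (5.1) and $dV=\nabla^\perp V-S_V$. By (2.3) and (2.9), $E_d[G]\le E_d[F]$ for all $G$ near $F$ in $C^2$. ∎

## 6. Conclusions

For $\Omega$-regular embeddings, the estimate (2.7) yields the first and second variations of $E_d$ and $E$, the absence of local minima of $E_d$, and the $C^2$-local minimality of critical closed curves of $E$ with $q_F$ positive definite.

The expansion (2.9) holds in every dimension. The main obstacle to extending Theorem 4.1(ii) is the reparametrization $\phi$, whose effect on $E_h$ we controlled through the length of the curve. We have not addressed this for $m\ge2$, nor the global existence of regular local minima of $E$ raised in [7].
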